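# Upper and Lower Bounds on the Number of Convex Subproblems for Solving Nonconvex All-Quadratic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linearly constrained quadratic program with a fixed number of negative eigenvalues can be solved to accuracy $\varepsilon$ by a number of convex subproblems that is polynomial in $1/\varepsilon$ and independent of the size of the problem. We show that this fails under quadratic constraints. We construct normalized problems in $\varepsilon^{-o(1)}$ variables in which every nonnegative combination of the Hessians has at most $2\cdot10^7$ negative eigenvalues. Every algorithm that accesses their linear constraints only through convex subproblems needs $(1/\varepsilon)^{\omega(1)}$ subproblems. A similar bound holds for branch-and-bound with Lagrangian bounds and arbitrary convex partition sets.

The cause is the large number $p$ of quadratic constraints. To quantify this, we introduce the concave dimension $\kappa$ of a given d.c. decomposition. For normalized problems in $n$ variables and $\kappa\ge1$, it suffices to solve $(np/\varepsilon)^{O(\kappa)}$ semidefinite programs to obtain an $\varepsilon$-feasible, $\varepsilon$-optimal point. For large fixed $\kappa$, $p^{\Omega(\kappa)}$ subproblems are necessary in the above access model, even if $n$ and $1/\varepsilon$ are $p^{o(1)}$.

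**Key words:** All-quadratic programs, Branch-and-bound, Complexity, D.c. decomposition, Global optimization

## 1. Introduction

Pooling, packing and location problems all lead to quadratic programs with many nonconvex quadratic constraints. Such programs are usually solved by reducing them to a large number of convex subproblems. This paper asks how many subproblems are needed when the nonconvexity is of low dimension.

We consider the all-quadratic program

$$\min\{f^0(x):\ f^i(x)\le0\ \ (i=1,\dots,p),\ \ x\in P\},\tag{1}$$

where $f^i(x)=x^TQ^ix+(d^i)^Tx+c^i$, $c^0=0$, $p\geq 1$, and $P\subset\mathbb R^n$ is a polytope. A d.c. decomposition $Q^i=C^i-D^i$ with positive semidefinite $C^i,D^i$ is part of the input. The problem is *normalized* if $P$ lies in the Euclidean unit ball, $\|d^0\|\le1$, and all $C^i,D^i$ have spectral norm at most 1.

Let $f^\star$ be the optimal value, with $f^\star=\infty$ if (1) is infeasible. An *$\varepsilon$-solution* is a point $x\in P$ with $f^0(x)\le f^\star+\varepsilon$ and $f^i(x)\le\varepsilon$ for $i\ge1$. We count subproblems and assume that they are solved exactly.

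Rectangular and simplicial branch-and-bound methods for (1) were given by Al-Khayyal et al. [1] and Raber [11]. Raber's method starts from a d.c. decomposition. In his experiments it was much less sensitive to $p$ than the rectangular method, which raises the question of how far $p$ must affect the effort at all.

Under linear constraints the situation is well understood. One negative eigenvalue makes exact solution NP-hard [9]. For a fixed number of negative eigenvalues, however, Vavasis [13] showed that polynomially many convex programs in $1/\varepsilon$ give an approximate solution. See Luo et al. [7] for convex quadratic constraints and Del Pia [5] for integer variables and the bit model. The same grid argument applies to (1) if the ranges of all $D^i$ lie in one subspace of fixed dimension. The number of subproblems then depends on neither $n$ nor $p$.

Without a common subspace less is known. The algebraic methods of Barvinok [2] and Bienstock [3] need a fixed number of constraints. For $p$ homogeneous constraints with one negative eigenvalue each, the reduction described by Park and Boyd [10] uses $2^p$ convex programs.

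The natural analogue of Vavasis's parameter is the *Lagrangian index* $k$: the largest number of negative eigenvalues of $\sum_i\lambda_iQ^i$ over all $\lambda\ge0$. Our main result is that his theorem does not extend to this parameter. There are normalized problems with $k\le2\cdot10^7$ and $n=\varepsilon^{-o(1)}$ that require

$$(1/\varepsilon)^{\frac1{30}2^{\sqrt{\log\log(1/\varepsilon)}}}\tag{2}$$

convex subproblems, if $P$ is accessed only through such subproblems. Logarithms are to base 2.

These problems have very many constraints, and we show that this is unavoidable for problems of their kind. We define a parameter $\kappa\ge k/2$, the concave dimension, which is bounded for our examples. For fixed $\kappa$, a number of semidefinite programs polynomial in $n$, $p$ and $1/\varepsilon$ suffices, although the concave directions may span all of $\mathbb R^n$. In the same access model, the best possible exponent of $p$ is $\Theta(\kappa)$ for large $\kappa$.

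Section 2 introduces $\kappa$ and a relaxation of (1), and Section 3 gives the algorithm. Section 4 constructs the system of weights on which the lower bounds rest. The hard problems are built in Section 5, and the lower bounds are proved in Section 6.

## 2. A semidefinite relaxation over a slice

For $\lambda\ge0$ write $C_\lambda=\sum_{i=0}^p\lambda_iC^i$, and define $D_\lambda$ and $Q_\lambda$ likewise. The *concave dimension* of (1) is

$$\kappa=\sup_{\lambda\ge0}\ \operatorname{tr}\big((I+C_\lambda+D_\lambda)^{-1}D_\lambda\big).$$

This trace is analogous to the effective dimension in ridge regression [14].

REMARK 1.

- We have $k/2\le\kappa\le\operatorname{rank}\sum_iD^i$. For the first inequality, let $Q_\lambda$ be negative definite on a $k$-dimensional subspace. After scaling $\lambda$ up, $D_\lambda\succeq\frac12(I+C_\lambda+D_\lambda)$ on that subspace.
- If $C^i\succeq\gamma_iI$ and $\operatorname{tr}D^i\le\kappa_0\gamma_i$ for all $i$, then $\kappa\le\kappa_0$. Thus any system of double cones $\|x-a\|^2\le2(v^T(x-a))^2$, $\|v\|=1$, has $\kappa\le2$.
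- Such systems need not have a large common subspace of convexity. Let the axes be $e_1,\dots,e_n$, and let $\Pi$ project onto such a subspace. Testing the $i$-th form on $\Pi e_i$ gives $\Pi_{ii}\le1/2$, so the subspace has dimension at most $n/2$.

Write each $D^i=\sum_{l=1}^na_{il}a_{il}^T$. Let $\bar\kappa\ge\max\{1,\kappa\}$.

We use the following theorem of Cohen, Nelson and Woodruff [4]. There is an absolute constant $c_0$ such that, for every matrix $A$ with $\|A\|\le1$ and $\|A\|_F^2\le\bar\kappa$, some diagonal matrix $S$ with at most $c_0\bar\kappa$ nonzero entries satisfies $\|A^TA-A^TS^2A\|\le1/4$.

Let $\mathcal V$ be the family of subspaces spanned by at most $c_0\bar\kappa$ of the vectors $a_{il}$.

LEMMA 1. *For all $\lambda\ge0$ and $\rho>0$ there is $V\in\mathcal V$ with $\rho I+Q_\lambda\succeq\frac23\rho I$ on $V^\perp$.*

*Proof.* Put $H=\rho I+C_\lambda+D_\lambda$, and let $A$ have the rows $\sqrt{\lambda_i}\,a_{il}^TH^{-1/2}$. Then $\|A\|\le1$ and $\|A\|_F^2=\operatorname{tr}(H^{-1}D_\lambda)\le\kappa$. Let $V$ be spanned by the $a_{il}$ whose rows are selected by $S$. For $u\perp V$ we have $SAH^{1/2}u=0$, and hence $u^TD_\lambda u\le\frac14u^THu$. So $D_\lambda\preceq\frac13(\rho I+C_\lambda)$ on $V^\perp$. □

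Now let (1) be normalized and $0<\varepsilon\le1/2$. Put $\rho=\varepsilon/4$ and $h=\varepsilon^2/640$. Take a level $\gamma$, a subspace $V$ with orthogonal projector $\Pi$, and a point $v\in V$. Shor's relaxation [12] over a thin slice, with a regularizing term, is

$$\begin{aligned}\min\ &\zeta+\rho\operatorname{tr}X\\
&\langle Q^0,X\rangle+(d^0)^Tz-\gamma\le\zeta,\\
&\langle Q^i,X\rangle+(d^i)^Tz+c^i\le\zeta,\quad i=1,\dots,p,\\
&\langle\Pi,X\rangle-2v^Tz+\|v\|^2\le h^2,\\
&X\succeq zz^T,\quad\operatorname{tr}X\le1,\quad z\in P.\end{aligned}\tag{3}$$

LEMMA 2. *Let $f^\star\le\gamma\le f^\star+\varepsilon/2<\infty$. There are $V\in\mathcal V$ and $x^\circ\in P$ with the following property. Whenever $\|v-\Pi x^\circ\|\le h$, Problem (3) is feasible, and the component $z$ of each optimal solution is an $\varepsilon$-solution of (1).*

*Proof.* Let $F=\max\{f^0-\gamma,f^1,\dots,f^p\}$, and let $x^\circ$ minimize $F(x)+\rho\|x\|^2$ over $P$. The minimum value $\omega$ is at most $\rho$.

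The first-order condition and the minimax theorem give a probability vector $\lambda$ such that $L(x)=\sum_i\lambda_if^i(x)-\lambda_0\gamma+\rho\|x\|^2$ satisfies

$$L(x^\circ)=\omega,\qquad\nabla L(x^\circ)^T(x-x^\circ)\ge0\quad(x\in P).$$

Choose $V$ by Lemma 1. The point $(x^\circ,x^\circ x^{\circ T},F(x^\circ))$ is feasible for (3), so an optimal $(z,X,\zeta)$ has value at most $\omega$.

Let $u$ be a random vector such that $x^\circ+u$ has mean $z$ and second moment $X$. Then

$$\omega\ge\mathbb E\,L(x^\circ+u)\ge\omega+\mathbb E\,u^T(\rho I+Q_\lambda)u.$$

We have $\mathbb E\|u\|^2\le4$, $\mathbb E\|\Pi u\|^2\le4h^2$ and $\|\rho I+Q_\lambda\|\le2$. Splitting $u$ along $V$ and $V^\perp$ gives

$$\tfrac23\rho\,\mathbb E\|u-\Pi u\|^2\le16h+8h^2.$$

Hence $\operatorname{tr}(X-zz^T)\le\mathbb E\|u\|^2\le40h/\rho=\varepsilon/4$. Since $\|Q^i\|\le1$, we get $F(z)\le\zeta+\varepsilon/4\le\varepsilon/2$. □

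## 3. An enumeration algorithm

ALGORITHM 1

```
Z ← ∅
For each integer multiple γ of ε/2 in [−2, 3]
    For each subspace V in the family 𝒱
        For each point v of an h-net of the unit ball of V
            Solve (3).
            If (3) has a solution (z, X, ζ) and f^i(z) ≤ ε for i = 1, …, p
            Then Z ← Z ∪ {z}
If Z = ∅ Then report that (1) is infeasible
Else return a point of Z with the least value of f^0
```

THEOREM 1. *Let (1) be normalized, let $0<\varepsilon\le1/2$, and let a bound $\bar\kappa\ge\max\{1,\kappa\}$ be given. Algorithm 1 returns an $\varepsilon$-solution or correctly reports infeasibility. It solves $(np/\varepsilon)^{O(\bar\kappa)}$ semidefinite programs of the form (3).*

*Proof.* If (1) is feasible, then $|f^\star|\le2$, so $Z$ contains an $\varepsilon$-solution by Lemma 2. If (1) is infeasible, either outcome is correct. There are $O(1/\varepsilon)$ levels and at most $(n(p+1)+1)^{c_0\bar\kappa}$ subspaces. Each subspace has an $h$-net with $(O(1)/h)^{c_0\bar\kappa}$ points. □

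The factor $p^{O(\bar\kappa)}$ comes from guessing a few constraints. The remaining sections show that it cannot be avoided.

## 4. A system of weights

The hard problems will fix $N$ symbols one after another. The constraint for symbol $t$ puts a weight $w_t(s)$ on position $s$. The weights must have a small range, because their range determines $\varepsilon$. They must also be nearly of bounded rank under every scaling of the rows, because this controls $\kappa$.

Fix $m\ge5$ and put

$$B=2^m,\qquad N=B^m,\qquad\beta=N^2,\qquad b_j=4(B/2)^j\quad(j\ge0).$$

Write a *position* $t\in\{0,\dots,N-1\}$ as $t=\sum_{j=1}^mt_jB^{j-1}$ with $0\le t_j<B$. A *$j$-block* is the set of positions with prescribed digits $t_{j+1},\dots,t_m$. Its *children* are the $B$ blocks of level $j-1$ inside it. For $s\ne t$, let $j(s,t)$ be the level of the smallest block containing both.

Define $G(t)=\sum_{s<t}b_{j(s,s+1)-1}$. Then $G\le8N$, and

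$$G(t)-G(s)\ge b_{j(s,t)-1}\qquad(s<t).\tag{4}$$

Put $U(t,t)=b_1$, and for $s<t$ put

$$U(t,s)=\sum_{j=1}^mb_j\cdot\#\{J:\ J\text{ is a child of the $j$-block of }s,\ \ s\le\max J<t\}.\tag{5}$$

Clearly $U(t,s)$ is nondecreasing in $t\ge s$. Let $R_j(s)=\sum_{1\le i<j}b_i(B-s_i)$, and note that $R_j(s)\le3b_j$. For $s<t$ and $j=j(s,t)$,

$$U(t,s)=b_j(t_j-s_j)+R_j(s)=R_{m+1}(s)-R_{m+1}(t)+R_j(t).\tag{6}$$

If $s\le t$ lie in a common $(j-1)$-block, then

$$U(t,s)\le\max\{R_j(s),b_1\}\le3b_j.\tag{7}$$

In particular $U\le3b_{m+1}=6N$.

The weights are

$$w_t(s)=\beta^{G(t)-G(s)}\sum_{s\le s'<t}\beta^{U(t,s')}\quad(s<t),\qquad w_t(s)=1\quad(s\ge t).\tag{8}$$

They satisfy $w_t(s)\le N\beta^{14N}$, and $w_t(s)\ge\beta w_t(s+1)$ for $s<t$.

A *rectangle* is a set $T\times S$ with $\max S<\min T$ on which $U(t,s)$ is a function of $t$ plus a function of $s$. By (6), the latter condition holds if $j(s,t)$ does not depend on $s\in S$. It also holds if $T$ is a block.

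Fix real numbers $\psi_0,\dots,\psi_{N-1}$. For $s\le t$, the *value* of the pair $(t,s)$ is $\psi_t+U(t,s)$. Put

$$e(s)=\max_{s\le s'<t}\big(\psi_t+U(t,s')\big),\qquad g(s)=\max_{t\le s}\big(\psi_t+G(s)-G(t)\big),\qquad\theta=\max\{e,g\},$$

where $e(N-1)=-\infty$. The function $e$ is nonincreasing and $g$ is nondecreasing. A pair $(t,s)$ is *visible* if its value exceeds $\theta(s)-2$. Visibility is unchanged when a constant is added to $\psi$.

LEMMA 3. *Let $I$ be a $j$-block with $j\ge1$. The visible pairs in $I\times I$ are covered by pairwise disjoint subsets of $I\times I$: at most 7 rectangles, and at most 6 sets $J\times J$ with $J$ a child of $I$.*

*Proof.* Write $b=b_j$, and normalize $\max_{t\in I}\psi_t=\psi_{t^\circ}=0$. Define $\mu$ by $b\mu=\max_{t\in I}(\psi_t+bt_j)$, and let $t'$ attain this maximum. Then $t^\circ_j\le\mu\le t'_j$. We claim that each visible $(t,s)\in I\times I$ satisfies

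$$s_j<\mu+4,\qquad t_j>\mu-2.\tag{9}$$

If $s_j>\mu$, then $s>t^\circ$, so $\theta(s)\ge0$. By (6) and (7), the value of $(t,s)$ is at most $b(\mu-s_j+3)$. This proves the first inequality.

The second is clear if $s_j\ge\mu$. If $s_j<\mu$, the pair $(t',s)$ gives $\theta(s)\ge b(\mu-s_j)+R_j(s)$. The value of $(t,s)$ is at most $b(t_j-s_j+1)+R_j(s)$. Hence $b(t_j+1-\mu)>-2$, which proves (9).

At most 6 children $J$ have their digit in $(\mu-2,\mu+4)$. For each of them take $J\times J$ and the rectangle $\{t\in I:t>\max J\}\times J$. By (9), the remaining visible pairs lie in the rectangle $\{t\in I:t_j>\mu-2\}\times\{s\in I:s_j\le\mu-2\}$. □

Applying Lemma 3 on all $m$ levels would give exponentially many rectangles. The function $G$ ensures that three consecutive levels suffice.

LEMMA 4. *The visible pairs are covered by at most 303 pairwise disjoint rectangles and at most 216 pairs $(t,t)$.*

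*Proof.* Normalize $\max_t\psi_t=\psi_{t^\circ}=0$, and let $I_j$ be the $j$-block of $t^\circ$. Let $i\ge3$ be minimal such that every visible pair has at least one member in $I_i$.

Suppose $i\ge4$. Then some visible pair $(t,s')$ has both members outside $I_{i-1}$. We show that

$$\theta(s)\ge b_{i-1}-2\quad\text{for all }s.\tag{10}$$

If $s$ follows $I_{i-1}$, then $g(s)\ge b_{i-1}$ by (4). If $s$ precedes $I_{i-1}$, then $e(s)\ge U(t^\circ,s)\ge b_i$. For $s\in I_{i-1}$ there are three cases.

(a) *$s'$ follows $I_{i-1}$.* The value of $(t,s')$ exceeds $g(s')-2\ge b_{i-1}-2$. If $s'=t$, the value of $(t,t-1)$ is at least as large. Either way, $e(s)\ge b_{i-1}-2$.

(b) *$s'$ and $t$ precede $I_{i-1}$.* Visibility gives

$$\psi_t+U(t,s')-U(t^\circ,s')>-2.\tag{11}$$

Since $U(t,s')\le U(t^\circ,s')$, we have $\psi_t>-2$. So $g(s)\ge b_{i-1}-2$ by (4).

(c) *$s'$ precedes and $t$ follows $I_{i-1}$.* Inequality (11) holds again. Let $\bar s=\max I_{i-1}$. By (5), the difference $U(t,s')-U(t^\circ,s')$ counts children $J$ with $t^\circ\le\max J<t$ of blocks that contain both $s'$ and $t^\circ$. These blocks have level at least $i$, so each such $J$ is also counted in $U(t,\bar s)$. In addition, $U(t,\bar s)$ counts the last child of $I_{i-1}$, with weight $b_{i-1}$. By (11), $e(s)\ge\psi_t+U(t,\bar s)\ge b_{i-1}-2$.

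This proves (10). By (7), a pair inside an $(i-3)$-block has value at most $3b_{i-2}\le b_{i-1}-4$. So for $i\ge4$ no such pair is visible. For $i=3$ such pairs are diagonal.

The visible pairs with exactly one member in $I_i$ lie in the two rectangles $I_i\times\{s<\min I_i\}$ and $\{t>\max I_i\}\times I_i$. On $I_i\times I_i$ apply Lemma 3 for three successive levels. This gives at most $7(1+6+36)=301$ further rectangles and leaves at most 216 sets $J\times J$, where $J$ is an $(i-3)$-block. □

LEMMA 5. *Let $\lambda_0,\dots,\lambda_{N-1}>0$ and $\Lambda(s)=\max_t\sqrt{\lambda_t}\,w_t(s)$.*

(i) *For all but at most 216 positions $t$, we have $\sqrt{\lambda_t}\,\beta^{b_1}\le\Lambda(t)/\beta^2$.*

(ii) *There are nonnegative functions $c_\nu$, $v_\nu$ and $w'$, with $c_\nu(t)v_\nu(s)=0$ for $s\ge t$, such that for $s<t$*

$$w_t(s)=\sum_{\nu=1}^{304}c_\nu(t)v_\nu(s)+w'_t(s),\qquad\sqrt{\lambda_t}\,w'_t(s)\le\Lambda(s)/N.$$

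*Proof.* Define $\psi_t$ by $\sqrt{\lambda_t}=\beta^{\psi_t-G(t)}$. By (8), $\Lambda(s)\ge\beta^{\theta(s)-G(s)}$. So the inequality in (i) holds whenever $(t,t)$ is not visible.

For (ii), let $s^\circ$ be the last position with $e(s^\circ)>g(s^\circ)-1$, or $s^\circ=-1$ if there is none. We distribute the terms $\beta^{G(t)-G(s)+U(t,s')}$ of (8) into classes.

Each rectangle of Lemma 4 receives the terms whose pair $(t,s')$ it contains. One further class receives the remaining terms with $s\le s^\circ<s'$. In each of these at most 304 classes, the sum over $s'$ has the form $c(t)v(s)$ and vanishes for $s\ge t$.

Let $w'_t(s)$ be the sum of the terms left over. We claim that each of them satisfies $\psi_t+U(t,s')\le\theta(s)-1$.

If $s>s^\circ$, the left side is at most $e(s)\le g(s)-1$. Otherwise $s'\le s^\circ$, and monotonicity gives $\theta(s')\le e(s')+1$. As $(t,s')$ is not visible, its value is at most $e(s')-1\le e(s)-1$.

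Thus $\sqrt{\lambda_t}\,w'_t(s)$ is a sum of at most $N$ terms, each at most $\Lambda(s)/\beta$. □

## 5. A family of hard problems

Let $q=\beta^{b_1-1}$ and $d=\lceil16\ln q\rceil$. Choose unit vectors $u_0,\dots,u_{q-1}\in\mathbb R^d$ with $|u_a^Tu_{a'}|\le1/2$ for $a\ne a'$. They exist by Hoeffding's inequality applied to random sign vectors.

For a word $\tau=(\tau_0,\tau_1,\dots)$ over $\{0,\dots,q-1\}$ put

$$\phi_s(\tau)=u_{\tau_0}\otimes\dots\otimes u_{\tau_s},\qquad\phi_{-1}=1.$$

If two words differ at or before position $s$, the inner product of their vectors $\phi_s$ is at most $1/2$ in absolute value.

The variable is $x=(\xi,\Xi)$. Here $\xi=(y_s,z_s)_{0\le s<N}$ with $y_s\in\mathbb R^{d^{s+1}}$ and $z_s\in\mathbb R$, and $\Xi$ is a square matrix of the order of $\xi$. Each of the $M=q^N$ words $\tau$ of length $N$ gives points

$$\xi(\tau)=(\phi_s(\tau),\tau_s/q)_s,\qquad x(\tau)=(\xi(\tau),\xi(\tau)\xi(\tau)^T).$$

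Let $\hat P$ be the convex hull of the points $x(\tau)$. Put $h_\tau(x)=\phi_{N-1}(\tau)^Ty_{N-1}$.

There is one constraint for each word $\sigma$ of length $t$, $0\le t<N$. Let $\Pi_{s,\sigma}$ be the orthogonal projector onto $\phi_{s-1}(\sigma)\otimes\mathbb R^d$. Define

$$\begin{aligned}a_\sigma^T\xi&=\sum_{s<t}w_t(s)\,\phi_s(\sigma)^Ty_s,\\
\xi^TD^\sigma\xi&=40\,(a_\sigma^T\xi)^2+\beta^{2b_1}z_t^2,\\
\xi^TC^\sigma\xi&=\sum_{s<N}w_t(s)^2\big(\|y_s\|^2+z_s^2\big)+\beta\sum_{s<t}w_t(s)^2\|y_s-\Pi_{s,\sigma}y_s\|^2.\end{aligned}$$

With $Q^\sigma=C^\sigma-D^\sigma$, the constraint is

$$f^\sigma(x):=\xi^TQ^\sigma\xi-\langle Q^\sigma,\Xi\rangle\le0.\tag{12}$$

Every $f^\sigma$ vanishes at every $x(\tau)$. The next lemma shows that all nearly feasible points are close to one of these points.

LEMMA 6. *If $x\in\hat P$ and $f^\sigma(x)\le1$ for all $\sigma$, then $h_\tau(x)\ge1-30/N^2$ for some $\tau$.*

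*Proof.* Write $x=\mathbb E\,x(\tau)$ for a random word $\tau$, and let $\Sigma$ be the covariance matrix of $\xi(\tau)$. For $\sigma$ of length $t$,

$$f^\sigma(x)=40\operatorname{Var}(a_\sigma^T\xi(\tau))+\beta^2\operatorname{Var}(\tau_t)-\langle C^\sigma,\Sigma\rangle.\tag{13}$$

Suppose $\sigma$ is a prefix of $\tau$ with probability at least $1/2$. Extend $\sigma$ to a word $\bar\sigma$ of length $N$, and put $\delta=\xi(\bar\sigma)-\xi(\tau)$. Let $W=w_t(s_0)$ if $\tau$ first differs from $\sigma$ at $s_0<t$, and let $W=0$ if $\sigma$ is a prefix of $\tau$.

In the first case the positions before $s_0$ contribute nothing to $\delta^TC^\sigma\delta$, and the projector term vanishes at $s_0$. Hence

$$\delta^TC^\sigma\delta\le4\sum_{s_0\le s<t}w_t(s)^2+\beta\sum_{s_0<s<t}w_t(s)^2+4N\le5W^2+4N.$$

The last bound also holds in the second case. Therefore $\langle C^\sigma,\Sigma\rangle\le5\,\mathbb EW^2+4N$.

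Moreover $a_\sigma^T\delta\ge W/2$, and $a_\sigma^T\delta=0$ with probability at least $1/2$. By the Cauchy–Schwarz inequality,

$$\operatorname{Var}(a_\sigma^T\delta)\ge\tfrac12\,\mathbb E(a_\sigma^T\delta)^2\ge\tfrac18\,\mathbb EW^2.$$

Now (13) gives $\operatorname{Var}(\tau_t)\le5/N^3$. So $\tau_t$ equals an integer nearest to its mean, except with probability at most $20/N^3$.

Starting with the empty word, we obtain by induction a word of length $t$ that is a prefix of $\tau$ with probability at least $1-20t/N^3$. For $t=N$ this proves the lemma, since $h_\tau\ge-1/2$ on $\hat P$. □

LEMMA 7. *The system (12) has concave dimension less than $10^7$.*

*Proof.* The variable $\Xi$ enters linearly, so we work in the $\xi$-space. By continuity we may assume that all multipliers $\lambda_\sigma$ are positive. Then $C_\lambda$ is positive definite. Write $|a|^2=a^TC_\lambda^{-1}a$.

If $D_\lambda=\sum_la_la_l^T$ and $E$ is any subspace, then

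$$\operatorname{tr}\big((C_\lambda+D_\lambda)^{-1}D_\lambda\big)\le\dim E+\sum_l\operatorname{dist}(a_l,E)^2,\tag{14}$$

with distances measured by $|\cdot|$. To see this, choose coordinates in which $C_\lambda=I$. The matrix $(I+D_\lambda)^{-1}D_\lambda$ is at most $I$ and at most $D_\lambda$. Use the first bound on $E$ and the second on $E^\perp$.

Let $\lambda_t$ be the sum of $\lambda_\sigma$ over the words of length $t$, and apply Lemma 5. The matrix $C_\lambda$ is block diagonal, and it is at least $\Lambda(s)^2I$ on $y_s$ and on $z_s$.

*The terms $z_t^2$.* Put the at most 216 exceptional coordinate vectors into $E$. By Lemma 5(i), the others contribute at most $N/\beta^4\le1$ to (14).

*The remainder.* Lemma 5(ii) splits $a_\sigma$ as $\sum_\nu a_\sigma^\nu+a'_\sigma$, where

$$\sum_\sigma\lambda_\sigma|a'_\sigma|^2\le\sum_t\sum_{s<t}\lambda_tw'_t(s)^2/\Lambda(s)^2\le1.$$

*One of the 304 main parts.* Fix $\nu$, drop this index from $c$ and $v$, and assume that neither is identically zero. If $\sigma$ has length $t$, then $a^\nu_\sigma=c(t)\chi(\sigma)$, where $\chi(\sigma)$ has the components $v(s)\phi_s(\sigma)$.

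Let $Z=\sum_\sigma\lambda_\sigma c(t)^2$. Draw $\sigma,\sigma'$ independently with probabilities $\lambda_\sigma c(t)^2/Z$. These words cover all positions with $v(s)>0$. Put $\bar\chi=\mathbb E\chi(\sigma)$ into $E$.

Let $\pi_s$ be the probability that $\sigma$ and $\sigma'$ differ before position $s$. When they do, $\|\Pi_{s,\sigma}\Pi_{s,\sigma'}\|\le1/2$, so $\Pi_{s,\sigma}+\Pi_{s,\sigma'}\preceq\frac32I$. Hence $\mathbb E(I-\Pi_{s,\sigma})\succeq\frac14\pi_sI$. Since $w_t(s)\ge c(t)v(s)$, we obtain

$$C_\lambda\succeq Zv(s)^2(1+\beta\pi_s/4)\,I\quad\text{on }y_s.$$

Also $\mathbb E\|\phi_s(\sigma)-\phi_s(\sigma')\|^2\le3\pi_{s+1}$. With sums over the positions where $v(s)>0$, it follows that

$$\begin{aligned}\sum_\sigma\lambda_\sigma|a_\sigma^\nu-c(t)\bar\chi|^2&=\frac Z2\,\mathbb E|\chi(\sigma)-\chi(\sigma')|^2\le\frac32\sum_s\frac{\pi_{s+1}}{1+\beta\pi_s/4}\\
&\le\frac32\sum_s\Big(\pi_{s+1}-\pi_s+\frac4\beta\Big)\le2.\end{aligned}$$

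We have $\dim E\le216+304=520$. By the triangle inequality, the right side of (14) is at most

$$520+1+40\,(304\sqrt2+1)^2<10^7.$$

Adding $I$ to $C_\lambda$ only decreases the trace. □

We now normalize. For a fixed integer $r\ge1$ and large $m$, take $r$ copies of (12) in disjoint variables, with the domain $\hat P^r$ and $f^0=0$. This domain lies in the ball of radius $3N\sqrt r$, and $\|C^\sigma\|,\|D^\sigma\|\le\beta^{28N+3}$. Scale the ball to the unit ball and multiply all constraints by

$$\varepsilon=\beta^{-29N}.$$

The resulting problem is normalized. The left side of (14) is invariant under these scalings and additive over the copies, so $\kappa\le10^7r$.

Its size is as follows:

- We have $\log(1/\varepsilon)=58Nm^2$ and $\log n=O(Nm)$. Hence $n=\varepsilon^{-o(1)}$ as $m\to\infty$.
- We have $M=(1/\varepsilon)^{(2B-1)/29}$. Since $\log\log(1/\varepsilon)\le(m+1)^2$, we have $2B\ge2^{\sqrt{\log\log(1/\varepsilon)}}$. So $M/3$ exceeds the quantity (2) for large $m$.
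- We have $q^{N-1}\le p\le2rq^{N-1}\le M/3$. Hence $1/\varepsilon=p^{o(1)}$.

## 6. Lower bounds

A *convex subproblem* specifies a lower semicontinuous convex function $\varphi:\mathbb R^n\to\mathbb R\cup\{\infty\}$. The answer is the minimizer of $\varphi$ over $P$ of least norm, or the statement that $\varphi\equiv\infty$ on $P$. Additional convex constraints and auxiliary variables can be absorbed into $\varphi$. Thus (3) is such a subproblem, and so are the linear programs of [11].

We consider algorithms that know all the functions $f^i$ and may compute without restriction, but learn about $P$ only from these answers. Algorithm 1 is of this type. The following proof uses a resisting oracle in the manner of Nemirovski and Yudin [8].

THEOREM 2. *Fix $r\ge1$. For a sequence $\varepsilon\to0$ there are families of feasible normalized problems (1), whose members differ only in $P$, with*

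$$\kappa\le10^7r,\qquad k\le2\cdot10^7r,\qquad n=\varepsilon^{-o(1)},\qquad1/\varepsilon=p^{o(1)},$$

*and with the following property. Suppose a randomized algorithm accesses $P$ only through convex subproblems and finds an $\varepsilon$-solution of each member with probability at least $1/2$. Then its worst-case number of subproblems is at least*

$$\max\Big\{p^r,\ (1/\varepsilon)^{\frac1{30}2^{\sqrt{\log\log(1/\varepsilon)}}}\Big\}.$$

*Proof.* We use the $r$ copies of Section 5, written in the unscaled variables. For an $r$-tuple $\boldsymbol\tau$ of words put $h_{\boldsymbol\tau}(x)=\sum_{l=1}^rh_{\tau^l}(x^l)$. Define the *cap* of $\boldsymbol\tau$ as $\{x\in\hat P^r:h_{\boldsymbol\tau}(x)\ge r-1/8\}$.

For $\tau\ne\tau'$ we have $h_\tau+h_{\tau'}\le3/2$ on $\hat P$. So the $M^r$ caps are pairwise disjoint closed sets.

Let $P_0$ consist of the points of $\hat P^r$ with $h_{\boldsymbol\tau}\le r-1/8$ for all $\boldsymbol\tau$. Let $P_{\boldsymbol\tau}$ be the polytope obtained by omitting the inequality for $\boldsymbol\tau$. It is the union of $P_0$ and one cap, and it contains the feasible point $(x(\tau^l))_l$. By Lemma 6, for large $m$ every $\varepsilon$-solution over $P_{\boldsymbol\tau}$ lies in the cap of $\boldsymbol\tau$. The polytopes $P_{\boldsymbol\tau}$ define the family.

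Consider a subproblem $\varphi$ and its answer for $P_0$. Call a point of $\hat P^r$ *better* if it has a smaller value of $\varphi$, or the same finite value and a smaller norm. If $\varphi\equiv\infty$ on $P_0$, every point with a finite value is better.

The better points form a convex set that misses $P_0$. This set is connected and is covered by the caps, so it lies in a single cap. Hence the answers for $P_{\boldsymbol\tau}$ and $P_0$ differ for at most one $\boldsymbol\tau$.

Now let the algorithm use at most $T$ subproblems, and fix its random choices. Run it with the answers for $P_0$. It has the same run on all but at most $T$ of the polytopes $P_{\boldsymbol\tau}$, and its output in that run lies in at most one cap. So it succeeds for at most $T+1$ tuples. Averaging over the random choices gives $T+1\ge M^r/2$. The size estimates of Section 5 complete the proof. □

For branch-and-bound no restriction on access to the data is needed. We use the midpoint argument known from integer programming (see, e.g., [6]).

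THEOREM 3. *For a sequence $\varepsilon\to0$ there are normalized problems (1) with $\kappa\le10^7$, $k\le2\cdot10^7$ and $n=\varepsilon^{-o(1)}$ that have no $\varepsilon$-solution and have the following property. Let $P$ be covered by convex sets $S$ such that, for each $S$, some nonnegative combination of $f^1,\dots,f^p$ is positive on $S\cap P$. Then the number of sets exceeds (2).*

*Proof.* Take $r=1$ and $P=\hat P$, and add the affine functions $h_\tau-3/4$ to the constraints $f^i$. This does not change $\kappa$. By Lemma 6 there is no $\varepsilon$-solution.

Suppose $S$ contains two distinct points $x(\tau')$ and $x(\tau'')$. Each $f^\sigma$ vanishes at both, and each $h_\tau$ has average at most $3/4$ over them. So no nonnegative combination of the constraints is positive at both points. Hence at least $M$ sets are needed. □

REMARK 2. In the last proof, the midpoint of $x(\tau')$ and $x(\tau'')$ is feasible for every relaxation that replaces the $f^i$ by convex underestimators on $S$. The bound therefore applies to the simplicial method of [11], with linear or with convex subproblems, under any subdivision rule.

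## 7. Conclusion

For linearly constrained quadratic programs, a bound on the number of negative eigenvalues makes the number of convex subproblems polynomial in $1/\varepsilon$, whatever the number of constraints. We have shown that a bound on the Lagrangian index does not do this for all-quadratic programs, even if a polynomial dependence on $n$ is allowed. For fixed concave dimension, a polynomial dependence on $n$, $p$ and $1/\varepsilon$ is sufficient. When $P$ is accessed through convex subproblems, the exponent of $p$ in Theorem 1 is optimal up to a constant factor for large $\kappa$.

Two questions are not settled here. Theorem 1 requires a decomposition with bounded $\kappa$, and we have not proved a bound polynomial in $n$, $p$ and $1/\varepsilon$ from a bound on $k$ alone. Our examples do not exclude such a bound, since their number of constraints is superpolynomial in $1/\varepsilon$. Also, the constant $2\cdot10^7$ comes from crude estimates, and we do not know the least index at which the superpolynomial behaviour begins.
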